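# The Price of Modulating Robustness Progressively

Claude

*Autonomous unpublished manuscript*

### LIMITS AND CONSTRUCTIONS FOR CONVEX MIN-MAX DESIGN

A design that may fail on a small set of uncertainty outcomes can guarantee a much lower cost than a worst-case design. The variable robustness control (VRC) algorithm of Garatti and Campi [1] explores this trade-off. It discards sampled scenarios one after another and draws a cost-violation plot, every point of which is certified to be safe. The certificate does not say how far the plot lies from the best possible trade-off. This article studies that question for all methods that, like VRC, obtain each design by relaxing the preceding one.

Consider costs that are convex and coercive in $d$ design variables. Let $c_d$ be the factor by which the best such method must inflate the violation probability, in the worst case, to reach the optimal cost at all violation levels at once. The main result is

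$$c_1=2,\qquad 4-300\cdot 2^{-d}\;\le\; c_d\;\le\;\min\{d+1,\;4-2^{-d}\}. \tag{1}$$

Thus $c_d=4-\Theta(2^{-d})$. The lower bound holds for every removal rule and every number of scenarios, with or without reinstatement of discarded scenarios. The upper bound uses exact solutions of chance-constrained problems and is not claimed for the greedy rule of VRC. The exact value of $c_d$ for $d\ge2$ remains open.

The first part of the article defines progressive methods and their inflation. The second part gives the constructions and the limit on improving them. A one-dimensional example follows, and the proofs are collected at the end.

## PRINCIPLES

The notation is that of [1]. The design is $\theta\in\mathbb R^d$, the uncertainty $\delta$ ranges over a set $\Delta$ with probability $\Pr$, and the cost is $\ell(\theta,\delta)$. The cost violation probability of a pair $(\theta,h)$ is

$$V(\theta,h)=\Pr\{\delta:\ell(\theta,\delta)>h\}.$$

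The best trade-off is the curve

$$\ell^*_\varepsilon=\min\{h:\ V(\theta,h)\le\varepsilon\text{ for some }\theta\},\qquad 0<\varepsilon<1.$$

For a nonempty $A\subseteq\Delta$, let

$$J(A)=\min_\theta\ \sup_{\delta\in A}\ell(\theta,\delta). \tag{2}$$

These minima exist under Assumptions 1 and 2 below.

### The Progressive Approach

**Definition 1 (Schedule).** A *schedule* is a finite sequence of nonempty sets $A_k\subseteq\Delta$, with minimizers $\theta_k$ of (2) and values $\ell_k=J(A_k)$, such that

$$A_{k+1}\subseteq\{\delta:\ \ell(\theta_k,\delta)\le \ell_k\}. \tag{3}$$

A schedule is a *chain* if $A_{k+1}\subseteq A_k$ for all $k$.

By (3), the values $\ell_k$ are nonincreasing. The definition covers several familiar methods.

- VRC removes an active scenario, solves the reduced problem, and reinstates the scenarios that the new solution satisfies. The reduced problems it accepts form a schedule. This remains true under any other removal rule, with any amount of look-ahead.
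- The removal cascade of [4] produces a chain.
- Resizing the uncertainty set produces a chain. So does thresholding any score function on $\Delta$, as when the shape of an uncertainty set is fixed first and its size is calibrated afterward [7], [8].

**Definition 2 (Inflation).** Fix a smallest level of interest $\underline\varepsilon\in(0,1)$. A schedule has *inflation* $c$ if, for every $\varepsilon$ with $\underline\varepsilon\le\varepsilon<1/c$, some $k$ satisfies

$$\ell_k\le\ell^*_\varepsilon\qquad\text{and}\qquad V(\theta_k,\ell_k)\le c\,\varepsilon .$$

The number $c_d$ is the infimum of those $c$ for which such a schedule exists for every $\underline\varepsilon$ and every problem in $d$ variables satisfying Assumptions 1 and 2.

Inflation refers to the true violation probability, so a sharper certificate cannot reduce it.

### A Clarifying Remark

The best region to leave out at one level may be of no use at another, yet a chain never recovers a region it has given up. A natural remedy is to give up the optimal regions only at the levels $2\underline\varepsilon,4\underline\varepsilon,8\underline\varepsilon,\dots$. Rounding the level up costs a factor of two, and accumulating the earlier regions costs another. This gives the number 4.

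Convexity improves on this calculation. If $d+2$ of these regions were disjoint, Helly's theorem would provide a design that meets the largest of their cost limits with no violation at all. Optimal regions must therefore overlap. The forced overlap is as large as the oldest of the $d+2$ regions, which accounts for a saving of order $2^{-d}$. The main work of this article is to show that no method can guarantee a saving of larger order.

### Some Bibliographical Notes

Bounds on the violation after discarding scenarios are given in [2] and [3]. They are sharpened for a particular removal scheme in [4], and [5] gives further bounds for optimal and sequential discarding. Optimal discarding at a single level is compared with the chance-constrained optimum in [2] and [6]. I know of no earlier bound on how well the best progressive run can match all levels.

The closest work lies outside control. Doubling and its optimal ratio 4 are classical in online bidding. Chrobak, Kenyon, Noga, and Young [9] show that 4 is the exact size inflation of nested solutions to the $k$-median problem; see also [10]. The use of widely separated cost scales, and of a recurrence that cannot grow forever, comes from that literature. The factor $d+1$ adapts a known consequence of Helly's theorem [11] through the charging argument of [12]. The proofs also use the centerpoint argument of Rado [13] and a facet of the cyclic polytope [14].

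These earlier techniques give the upper bound $\min\{d+1,4\}$. The new results are that the factor is strictly below 4 in every dimension, that the gap has order exactly $2^{-d}$, and that reinstatement does not change this order.

## ALGORITHMS

**Assumption 1 (Convexity).** The cost is real valued, convex in $\theta$, and measurable in $\delta$.

**Assumption 2 (Coercivity).** For every $\delta$, $\ell(\theta,\delta)\to\infty$ as $\|\theta\|\to\infty$.

Assumption 2 follows from the existence and uniqueness assumption in [1], because a finite convex function with a unique minimizer is coercive.

### The Construction of a Chain

**TABLE 1. A chain of uncertainty sets.**

> **Input:** $\varepsilon_0>0$ and $q>1$.
>
> For each $j\ge1$ with $\varepsilon_j:=q^j\varepsilon_0<1$:
>
> 1. Set $h_j=\ell^*_{\varepsilon_j}$, and let $\bar\theta_j$ minimize $V(\cdot,h_j)$.
> 2. Set $S_j=\{\delta:\ell(\bar\theta_j,\delta)>h_j\}$.
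> 3. Set $A_j=\Delta\setminus(S_1\cup\dots\cup S_j)$.
>
> **Output:** the nonempty sets $A_j$.

Define

$$u_d=4-\frac{2}{2^{d+1}-1}<4-2^{-d}.$$

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

**(a)** With $\varepsilon_0=\underline\varepsilon$ and $q=2$, the chain in Table 1 has inflation $u_d$.

**(b)** For every $q>1$, there is a chain with inflation $(d+1)q$.

Both statements remain true if $V(\theta_k,\ell_k)$ is replaced by its upper bound $1-\Pr(A_k)$.

The construction can also be run on scenarios. As is customary, the measurability of events involving scenario solutions is taken for granted.

**Theorem 2.** Suppose, in addition, that (2) has a unique minimizer for every finite nonempty $A$. Let $\alpha\in(0,1)$ and $N\ge 2(d+1)/(\alpha\underline\varepsilon)$. Run Table 1 on $N$ independent scenarios with their empirical probability, using $q=2$ and $\varepsilon_0=(1+\alpha)\underline\varepsilon$. With probability at least

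$$1-\big(N^{d+1}+\log_2(1/\underline\varepsilon)\big)\,e^{-N\alpha^2\underline\varepsilon^2/4},$$

the resulting chain of scenario sets has inflation $u_d+5\alpha$ relative to the true probability $\Pr$.

### A Limit for Every Schedule

For $g\ge1$, define

$$\gamma_g=\min_{q\ge1}\Big(q+\sum_{i=0}^{g-1}q^{-i}\Big).$$

The first values are $\gamma_1=2$, $\gamma_2=3$, $\gamma_3\approx3.61$, and $\gamma_4\approx3.83$.

**Theorem 3.** Let $d\ge7$, $0<c<\gamma_{d-6}$, $K\ge1$, and $0<\bar\varepsilon\le1/4$. Let $\Pr$ be uniform on $\Delta=[0,1]$. There are a nonnegative cost in $d$ variables satisfying Assumptions 1 and 2, and a finite set $E\subset(0,\bar\varepsilon)$, with the following properties.

- Problem (2) has a unique minimizer for every nonempty $A$.
- For every schedule, there is an $\varepsilon\in E$ such that, for all $k$,

$$\ell_k\le K\ell^*_\varepsilon\quad\Longrightarrow\quad V(\theta_k,\ell_k)>c\,\varepsilon .$$

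### Further Comments on the Limit

Theorem 3 is deterministic. It applies to every sample of every size, and to rules that know both $\ell$ and $\Pr$. Since $E$ is finite, it also applies to nested families indexed by a continuous size parameter. The parameter $K$ shows that tolerating a fixed multiple of the optimal cost does not remove the loss.

The theorem concerns the pairs $(\theta_k,\ell_k)$ displayed by a cost-violation plot. It does not cover a method that starts afresh at each level, or that evaluates $\theta_k$ against a different cost limit. The cost in the proof spans many orders of magnitude, and nothing is claimed about typical problems.

## A WORKED EXAMPLE

Let $d=1$, let $\Pr$ be uniform on $[0,1]$, and put $B=(0.9,1]$. Consider

$$\ell(\theta,\delta)=\max\{\,1-\delta+\theta,\ \ 2\cdot\mathbf 1_B(\delta)-\theta\,\}.$$

The solution of (2) takes one of two forms.

| Set $A$ | Value $J(A)$ | Outcomes that violate the solution |
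|---|---|---|
| meets $B$ | $(3-\inf A)/2$ | $[0,\inf A)$ |
| avoids $B$ | $(1-\inf A)/2$ | $[0,\inf A)\cup B$ |

Hence $\ell^*_\varepsilon=(3-\varepsilon)/2$ for $\varepsilon<0.1$, and $\ell^*_{0.1}=1/2$. Below 10%, the best region to leave out is the left end of $\Delta$. At 10%, it is the right end.

Take any schedule. By (3), $\inf A_k$ is nondecreasing, and once a set avoids $B$ all later sets do. Let $y$ be the largest $\inf A_k$ among the sets that meet $B$, with $y=0$ if there are none. Every set that avoids $B$ then has violation at least $y+0.1$.

If $y\ge0.1$, take $\varepsilon=0.1$. Otherwise take $\varepsilon=(y+0.1)/2>y$. In either case, only sets that avoid $B$ can reach $\ell^*_\varepsilon$, and their violation is at least $2\varepsilon$. No schedule therefore has inflation below 2 for $\underline\varepsilon=0.05$. With Theorem 1(b), this proves $c_1=2$.

## PROOFS

Helly's theorem states that a finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets has one.

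First, the minima used above exist. By Fatou's lemma, $V$ is lower semicontinuous. By Assumption 2 and dominated convergence, $V(\theta,h)\to1$ as $\|(\theta,h)\|\to\infty$ with $h\le H$. Thus $\{V\le\varepsilon,\ h\le H\}$ is compact, and it is nonempty for large $H$. This gives $\ell^*_\varepsilon$ and $\bar\theta_j$. The supremum in (2) is lower semicontinuous and coercive, so it also attains its minimum.

### Proof of Theorem 1

**Part (a).** Put $y_i=\Pr(S_i)\le\varepsilon_i$ and $m=d+1$. Fix $j$, and let $Q(\delta)$ count the sets among $S_1,\dots,S_j$ that contain $\delta$. The key inequality is

$$\Pr\{Q>r\}\ge y_{j-rm}\qquad(r\ge1,\ j-rm\ge1). \tag{4}$$

To prove it, let $t=j-rm$ and $I=\{t,\dots,j\}$. For each $O\subset I$ with $|O|\le r$, consider $\operatorname{conv}\{\bar\theta_i:i\in I\setminus O\}$. Any $m$ of these hulls omit at most $rm$ of the $rm+1$ indices, so they share a point. By Helly's theorem, some $\theta$ lies in all of them.

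If $Q(\delta)\le r$, choose $O=\{i\in I:\delta\in S_i\}$. Convexity gives

$$\ell(\theta,\delta)\le\max_{i\in I\setminus O}h_i\le h_t.$$

Hence $V(\theta,h_t)\le\Pr\{Q>r\}$. Since $y_t$ is the minimum of $V(\cdot,h_t)$, (4) follows.

Now $\sum_{i\le j}y_i=\sum_{r\ge0}\Pr\{Q>r\}$. Subtracting the inequalities (4) gives

$$1-\Pr(A_j)\le\sum_{\substack{0\le i<j\\ i\notin\{m,2m,\dots\}}}y_{j-i}\le\Big(2-\frac1{2^m-1}\Big)\varepsilon_j=\frac{u_d}{2}\,\varepsilon_j. \tag{5}$$

Given $\underline\varepsilon\le\varepsilon<1/u_d$, choose $j\ge1$ with $\varepsilon_{j-1}\le\varepsilon\le\varepsilon_j$. Then $\varepsilon_j\le2\varepsilon<1$, and (5) gives $1-\Pr(A_j)\le u_d\varepsilon<1$. Also $J(A_j)\le h_j\le\ell^*_\varepsilon$.

**Part (b).** Take $h_j$, $\bar\theta_j$, and $S_j$ from Table 1 with ratio $q$ and $\varepsilon_0=\underline\varepsilon$. The sets $S_j$ generate a finite partition of $\Delta$ into cells. Give each cell $a$ the capacity $\Pr(a)$, and define the convex set

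$$H_j(a)=\{\theta:\ell(\theta,\delta)\le h_j\text{ for all }\delta\in a\}.$$

At stages $j=1,2,\dots$, repeat the following round while the sets $H_j(a)$ of the remaining cells have no common point. By Helly's theorem, select at most $d+1$ cells whose sets have no common point. Charge each of them the smallest unused capacity in the group, and remove one cell whose capacity is exhausted. Let $A_j$ be the union of the cells left after stage $j$. If it is nonempty, then $J(A_j)\le h_j$.

Every group selected at a stage $i\le j$ contains a cell inside $S_j$. Otherwise $\bar\theta_j$ would be a common point, because $h_j\le h_i$. The charges up to stage $j$, counted once per round, therefore total at most $\Pr(S_j)\le\varepsilon_j$. Removed cells are fully charged, so $1-\Pr(A_j)\le(d+1)\varepsilon_j$. Choosing $j$ as in part (a) completes the proof. ∎

### Proof of Theorem 2

Write $\hat V$ for the empirical violation, and consider two events.

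1. For each $j\ge1$ with $2^j\underline\varepsilon<1$, a fixed optimal pair for the true level $2^j\underline\varepsilon$ has $\hat V\le(1+\alpha)2^j\underline\varepsilon$.
2. For each nonempty set of at most $d+1$ scenarios, its solution and value satisfy $V\le\hat V+\alpha\underline\varepsilon$.

Hoeffding's inequality bounds the probability that a mean of $n$ independent Bernoulli variables deviates by $s$ in a given direction by $e^{-2ns^2}$. It applies directly to event 1. For event 2, condition on the selected scenarios and apply it to the others, with $n\ge N/2$ and $s=\alpha\underline\varepsilon/2$. Omitting the selected scenarios changes the empirical mean by at most $(d+1)/N\le s$. A union bound gives the stated probability for both events.

Every finite nonempty set $G$ has a subset of at most $d+1$ scenarios with the same value. This follows from Helly's theorem applied to the sets $\{\theta:\ell(\theta,\delta)<J(G)\}$, $\delta\in G$. By uniqueness, the subset has the same minimizer. Event 2 therefore covers every nonempty subset of the sample.

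Given $\underline\varepsilon\le\varepsilon<1/(u_d+5\alpha)$, choose $j\ge1$ with $2^{j-1}\underline\varepsilon\le\varepsilon\le2^j\underline\varepsilon$. Then $\varepsilon_j\le2(1+\alpha)\varepsilon<1$. By (5), the fraction of scenarios outside $A_j$ is at most $(1+\alpha)u_d\varepsilon<1$. Event 1 gives $J(A_j)\le\ell^*_{2^j\underline\varepsilon}\le\ell^*_\varepsilon$. Event 2 bounds the true violation by

$$(1+\alpha)u_d\varepsilon+\alpha\underline\varepsilon\le(u_d+5\alpha)\varepsilon.\qquad∎$$

### Proof of Theorem 3

Put $g=d-6$. In the problem constructed below, a good region to leave out consists of a window that slides along $\Delta$, together with a second region that only grows. A schedule can never afford to jump past the window. It must follow the window and lose everything the window has passed over, which eventually exceeds its budget.

#### Step 1: The sizes of the regions

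Fix $c'\in(c,\gamma_g)$. Set $x_j=0$ for $j\le0$ and $x_1=1$. With

$$b_j=\sum_{i=0}^{g-1}x_{j-i},\qquad p_j=x_{j-g},$$

define $x_{j+1}=\max\{x_j,\ c'x_j-b_j\}$ for $j\ge1$. All three sequences are nondecreasing.

There is an $n\ge2$ with $x_n=x_{n-1}$. Suppose otherwise. Then, for all $j\ge1$,

$$q_j:=\frac{x_{j+1}}{x_j}=c'-\sum_{i=0}^{g-1}\frac{x_{j-i}}{x_j}>1 .$$

If $q_1\ge\dots\ge q_j$, then $x_{j+1-i}/x_{j+1}\ge x_{j-i}/x_j$ for every $i\ge0$, so $q_{j+1}\le q_j$. By induction, $q_j$ decreases to some $q\ge1$. In the limit, $c'=q+\sum_{i<g}q^{-i}\ge\gamma_g$, a contradiction.

Interpolate linearly between integers to obtain $x(t)$, $b(t)$, and $p(t)$. For all real $t$,

$$b(t)-b(t-1)+p(t)=x(t),\qquad b(t)+x(t+1)\ge c'x(t). \tag{6}$$

In particular,

$$b(n)+p(n)=b(n-1)+x(n)\ge c'x(n-1)>c\,x(n). \tag{7}$$

The continuous function $b(t)+x(t+1)-c\,x(t)$ is positive on $[0,n]$. Hence there is an integer $M\ge1$ such that

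$$b(t)+x(t+1)>c\,x(t+1/M)\qquad(0\le t\le n). \tag{8}$$

Call the elements of $T=\{1/M,2/M,\dots,n\}$ *times*. Choose $\nu>0$ with $\nu(b(n)+p(n))<\bar\varepsilon$, and let $E=\{\nu x(t):t\in T\}$.

Partition $[0,1]$ into the following intervals, called *cells*, some of which may be empty.

- For $u\in T$, let $\sigma_u=[\nu b(u-1/M),\,\nu b(u))$. This cell is *exposed* at the times in $[u,u+1)$. Its length is $\nu(x_{\lceil u\rceil}-p_{\lceil u\rceil})/M$.
- To the right of these, place cells $\pi_u$, $u\in T$, of length $\nu(p(u)-p(u-1/M))$. The cell $\pi_u$ is exposed at all times $s\ge u$.
- The remainder is one cell that is never exposed.

By (6), the cells exposed at time $s$ have total probability $\nu x(s)$.

#### Step 2: The designs

Let $\eta=1/(13(g+2)M)$. For $s\in T$, write $j=\lfloor s\rfloor$ and set

$$\omega_s=\eta^{2M(j+1-s)}\le\eta^2 .$$

Let $\lambda^s$ be the probability vector on the integers with mass $1-\omega_s$ at $j$ and mass $\omega_s$ at $j+1$. With $e_0,e_1$ the unit vectors of $\mathbb R^2$, define

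$$v_s=\Big(\sum_k\lambda^s_k\,(k,k^2,\dots,k^{g+3}),\ \ (s-j)\,e_{j\bmod2}\Big)\in\mathbb R^{g+5}.$$

For a cell $a$ and a time $t$, let

$$C_t(a)=\operatorname{conv}\{v_s:\ s\in T,\ s\ge t,\ a\text{ is not exposed at }s\}.$$

**Lemma 1.** Let $t'\in T$, $t=t'-1/M$, and $v\in\operatorname{conv}\{v_s:s\ge t'\}$. Say that $v$ *misses* a cell $a$ if $v\notin C_{t'}(a)$. At least one of the following holds.

**(i)** The point $v$ misses $\sigma_{t'}$.

**(ii)** We have $t+g+1\le n$, and $v$ misses $\pi_{t+g+1}$.

**(iii)** Each of the $M$ residue classes of times modulo 1 contains a time $u>t$ such that $v$ misses $\sigma_u$.

*Proof.* Suppose that (i) and (ii) fail. A *representation* is a convex combination $v=\sum_{s\ge t'}w_sv_s$. Thus $v$ misses $\sigma_u$ exactly when every representation uses a time in $[u,u+1)$. Let $j_0=\lfloor t'\rfloor$.

We first show that $\lambda=\sum_sw_s\lambda^s$ is the same for all representations. Since (ii) fails, one representation uses only times below $t+g+1$. Its vector $\lambda$ is supported on $\{j_0,\dots,j_0+g+2\}$. Any other representation gives a vector on the integers $k\ge j_0$ with the same moments up to order $g+3$. The polynomial $\prod_{i=0}^{g+2}(k-j_0-i)$ vanishes on $\{j_0,\dots,j_0+g+2\}$ and is positive at larger integers. The second vector is therefore supported on this set too. The two vectors coincide because a Vandermonde matrix is invertible.

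*Case 1: $\lambda_{j_1}>\eta$ for some $j_1\ge j_0+2$.*

Fix $i\in\{0,\dots,M-1\}$, and let $k$ maximize $\mu_k=\lambda_k\,\eta^{-(2i+1)k}$. For $l<j_1$, we have $\mu_l\le\eta\cdot\eta^{-(2i+1)j_1}<\mu_{j_1}$. Hence $k\ge j_1$, and $u:=k-i/M>j_0+1>t$.

Every time $s\notin[u,u+1)$ satisfies

$$\lambda^s_k\le2\eta^{2i+2}\lambda^s_{k-1}+\eta^{-2i}\lambda^s_{k+1}. \tag{9}$$

Indeed, if $\lfloor s\rfloor=k-1$, then $s<u$, so $\omega_s\le\eta^{2i+2}$. If $\lfloor s\rfloor=k$, then $s\ge u+1$, so $\omega_s\ge\eta^{2i}$. In all other cases $\lambda^s_k=0$.

If a representation avoided $[u,u+1)$, averaging (9) would give

$$\mu_k\le2\eta\,\mu_{k-1}+\eta\,\mu_{k+1}\le3\eta\,\mu_k,$$

which is impossible. Every representation therefore uses a time in $[u,u+1)$. In particular $u\le n$, and $v$ misses $\sigma_u$. Since $i$ was arbitrary, (iii) holds.

*Case 2: $\lambda_l\le\eta$ for all $l\ge j_0+2$.*

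Every representation puts total weight at most $(g+1)\eta$ on the times $s\ge j_0+2$. Choose $j\in\{j_0,j_0+1\}$ with $\lambda_j\ge1/3$. For a representation $w$, put

$$W=\sum_{\lfloor s\rfloor=j}w_s,\qquad Y=\sum_{\lfloor s\rfloor=j}w_s(s-j).$$

Let $y$ be the coordinate of $v$ along $e_{j\bmod2}$. Then $|W-\lambda_j|\le\eta^2$, $|Y-y|\le(g+1)\eta$, and $0\le Y\le W$. Consequently,

$$\Big|\frac YW-\frac y{\lambda_j}\Big|\le3\eta^2+3(g+1)\eta<\frac1{4M}.$$

Call $j+Y/W$ the *mean time* of the representation. It is the weighted average of the times used in $[j,j+1)$. Any two mean times differ by less than $1/(2M)$. Round one of them to a nearest multiple $s^*$ of $1/M$. Then $s^*\in T\cap[j,j+1)$ and $s^*\ge t'$, and every mean time is at distance less than $1/M$ from $s^*$.

Let $u\in T\cap(s^*-1,s^*]$. The interval $[u,u+1)$ contains either $[j,s^*]$ or $[s^*,j+1)$. A representation avoiding it would have mean time at least $s^*+1/M$ or at most $s^*-1/M$. Hence $v$ misses $\sigma_u$ for all these $u$. Since (i) fails, $t'\le s^*-1$, and (iii) follows. ∎

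**Lemma 2.** If (ii) or (iii) holds, the cells missed by $v$, other than the $\sigma_u$ with $u\le t$, have total probability at least $\nu x(t+1)$.

*Proof.* For times $u\le U$, the definitions give

$$C_{t'}(\pi_u)\subseteq C_{t'}(\pi_U)\subseteq C_{t'}(\sigma_U). \tag{10}$$

Under (ii), $v$ therefore misses every $\pi_u$ with $u\le t+g+1$. These cells have total probability $\nu p(t+g+1)=\nu x(t+1)$.

Under (iii), choose such times $u_1,\dots,u_M$, one in each residue class, and let $U$ be the largest. If $f$ is linear between integers and $s$ is a multiple of $1/M$, then $f(s)$ is the average of $f(\lceil u\rceil)$ over the multiples $u$ of $1/M$ in $(s-1,s]$. Each $u_i$ is at least the member of its class in $(t,t+1]$, and at most the member in $(U-1,U]$. Since $x$ and $p$ are nondecreasing,

$$\sum_i\Pr(\sigma_{u_i})=\frac\nu M\sum_i\big(x_{\lceil u_i\rceil}-p_{\lceil u_i\rceil}\big)\ge\nu\big(x(t+1)-p(U)\big).$$

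By (10), $v$ also misses every $\pi_u$ with $u\le U$. These cells add $\nu p(U)$. ∎

#### Step 3: The cost

Write $C_t(\delta)$ for the set associated with the cell containing $\delta$, and take the distance to the empty set to be 1. Let $L=Mn+1$ and $\kappa\in(0,1/2]$. For $\theta=(\vartheta,z)\in\mathbb R^{g+5}\times\mathbb R=\mathbb R^d$, define

$$F(\vartheta,\delta)=\sum_{t\in T}\kappa^{Mt}\operatorname{dist}(\vartheta,C_t(\delta))+\kappa^L\|\vartheta\|^2,$$

$$\ell(\theta,\delta)=\max\{F(\vartheta,\delta)+z,\ \ \kappa^L(1-\delta)-z\}.$$

This cost is nonnegative, convex, and coercive.

For nonempty $A$, the function $\sup_{\delta\in A}F(\cdot,\delta)$ is a maximum of finitely many strictly convex, coercive functions. Let $\vartheta_A$ be its unique minimizer and $F_A$ its minimum. The optimal $z$ balances the two terms in the cost. Thus (2) has a unique minimizer, and

$$J(A)=\tfrac12\big(F_A+\kappa^L(1-\inf A)\big). \tag{11}$$

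The outcomes that violate this solution form the set

$$R(A)=\{\delta:F(\vartheta_A,\delta)>F_A\}\ \cup\ [0,\inf A).$$

By (11), removing the smallest of several distinct scenarios strictly lowers the value. The termination condition of VRC therefore holds almost surely.

Two properties of this cost are needed.

**(P1)** *In a schedule, if $R(A_k)\supseteq[0,y)$, then $R(A_l)\supseteq[0,y)$ for all $l\ge k$.*

Indeed, (3) gives $\inf A_{k+1}\ge y$, and the claim follows by induction. This is why reinstatement does not help.

**(P2)** *For sufficiently small $\kappa$, the following holds for all $t\in T$ and nonempty $A$. If $J(A)\le K\ell^*_{\nu x(t)}$, there is a $v\in\operatorname{conv}\{v_s:s\ge t\}$ such that $R(A)$ contains every cell $a$ with $v\notin C_t(a)$.*

To see this, suppose that $\delta$ is not exposed at $t$. Then $v_t\in C_s(\delta)$ for all times $s\le t$, so the corresponding terms of $F(v_t,\delta)$ vanish. The design $(v_t,0)$ shows that

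$$\ell^*_{\nu x(t)}\le D\kappa^{Mt+1},$$

where $D$ does not depend on $\kappa$ or $t$. By (11), the hypothesis of (P2) then gives

$$\operatorname{dist}(\vartheta_A,C_t(\delta))\le2KD\kappa\qquad\text{for all }\delta\notin R(A).$$

Only finitely many families can be formed from the compact sets $C_t(a)$. For each family with no common point, the largest distance from a point to its members has a positive infimum. Choose $\kappa$ so that $2KD\kappa$ is below all these infima. Then the sets $C_t(\delta)$, $\delta\notin R(A)$, have a common point $v$. This family is nonempty because $A\cap R(A)=\emptyset$, so $v$ has the required properties.

#### Step 4: No schedule stays within budget

Suppose that a schedule has, for every $t\in T$, an index $k(t)$ with

$$\ell_{k(t)}\le K\ell^*_{\nu x(t)},\qquad \Pr(R(A_{k(t)}))\le c\,\nu x(t). \tag{12}$$

We may take $k(t)$ nondecreasing. Indeed, if $t<t'$ and $k(t')<k(t)$, then $k(t)$ also satisfies (12) at $t'$, because $\ell_k$ is nonincreasing and $x$ is nondecreasing. Write $R_t=R(A_{k(t)})$.

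We prove by induction that $R_t\supseteq[0,\nu b(t))$. Consider $t'\in T$, and let $t=t'-1/M$. We have $R_{t'}\supseteq[0,\nu b(t))$, trivially if $t=0$ and otherwise by the induction hypothesis and (P1).

Take $v$ from (P2) at time $t'$, and apply Lemma 1. If (ii) or (iii) held, Lemma 2 and (8) would give

$$\Pr(R_{t'})\ge\nu\big(b(t)+x(t+1)\big)>c\,\nu x(t'),$$

contrary to (12). Hence $v$ misses $\sigma_{t'}$, and $R_{t'}\supseteq[0,\nu b(t'))$.

At the last step, $v$ misses $\sigma_n$, so by (10) it misses every $\pi_u$. Thus $R_n$ contains all the cells $\sigma_u$ and $\pi_u$. By (7),

$$\Pr(R_n)\ge\nu\big(b(n)+p(n)\big)>c\,\nu x(n),$$

which contradicts (12). ∎

### Proof of (1)

Theorem 1 gives the upper bounds, and the worked example gives $c_1=2$. For $d\le6$, the lower bound is negative. For $d\ge7$, Theorem 3 gives $c_d\ge\gamma_{d-6}$, which settles $d=7$ because $\gamma_1=2$.

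The definition of $\gamma_g$ implies

$$\gamma_{g+1}\ge\min_{q\ge1}(q+\gamma_g/q)\ge2\sqrt{\gamma_g},$$

so $\ln(4/\gamma_{g+1})\le\frac12\ln(4/\gamma_g)$. Starting from $\gamma_2=3$, we obtain, for $d\ge8$,

$$\gamma_{d-6}\ge4\exp\big(-2^{8-d}\ln(4/3)\big)\ge4-1024\ln(4/3)\,2^{-d}>4-300\cdot2^{-d}.\qquad∎$$
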